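# The Hidden Continuation in Newton Methods for Multiplicative Half-Quadratic Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Huang, Ng and Yang restore images by applying the Newton method jointly to the image and the weights of a multiplicative half-quadratic energy. We ask how the weights affect the global behaviour of this method. For a class of smooth, strictly convex potentials and small initial weights, we show that its Newton path is exactly a smoothing continuation. For the potential $\sqrt{t^2+\alpha}$ and $r$ differences, following a bounded piece of this path takes $O(\sqrt r\,\alpha^{-1/4})$ linear systems. This is sharp up to a logarithmic factor for general data matrices when $2\log_2(1/\alpha)\le r\le\alpha^{-1/2}$. For the same potential we study a two-parameter family of Newton methods, obtained by rescaling the weight equations and changing the weight variable. Every member but one either has exponentially long paths or needs a power of $1/\alpha$ damped descent steps on a scalar problem. The original method has both defects. The remaining member solves systems of the same block form and, with a small constant step, has a polynomial iteration bound independent of $\alpha$.

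**AMS subject classifications:** 65K10, 65H20, 90C51, 94A08

**Key words:** Image restoration, half-quadratic regularization, Newton path, continuation, central path, iteration complexity.

## 1. Introduction

An edge-preserving restoration $\hat x$ of data $b$ minimizes an energy which, after division by the regularization parameter $\beta>0$, reads

$$J(x)=q(x)+\sum_{i=1}^r\phi(t_i),\qquad q(x)=\beta^{-1}\|Ax-b\|_2^2,\qquad t=Gx .$$

Here $G$ has $r$ rows, which usually form differences of neighbouring pixels, and $\ker A\cap\ker G=\{0\}$. We write $Q=\nabla^2q$ and ignore additive constants in $q$ and $\phi$. The multiplicative half-quadratic construction [10, 16] introduces weights $z_i>0$ and the function

$$\tilde J(x,z)=q(x)+\sum_{i=1}^r\Big(\tfrac12z_it_i^2+\psi(z_i)\Big),\qquad J(x)=\min_z\tilde J(x,z).$$

Our main example is the smoothed total variation

$$\phi(t)=\sqrt{t^2+\alpha},\qquad \psi(z)=\frac{\alpha z}{2}+\frac1{2z}\quad(z>0),\qquad\alpha>0. \tag{1.1}$$

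Bai, Huang, Ng and Yang [3] minimize $\tilde J$ by the Newton method with a line search, starting from a constant vector $z^0$. They construct constraint preconditioners for the Hessian

$$H=\begin{bmatrix}Q+G^T\operatorname{diag}(z)G&G^T\operatorname{diag}(t)\\ \operatorname{diag}(t)G&\operatorname{diag}(\psi''(z_i))\end{bmatrix}. \tag{1.2}$$

The $(2,2)$ block is printed in [3] with an extra factor $1/2$. We use the true Hessian, which is positive definite if $z_i\psi''(z_i)>t_i^2$ for all $i$.

The function $J$ is convex, whereas $\tilde J$ is not. Moreover, the Newton method, unlike alternating minimization, changes when $z$ is replaced by $1/z$ or $\log z$. It is therefore natural to ask: *what do the weights contribute to the Newton method, and which form of them should be used?*

We answer this through the *Newton path* [7], the curve traced by infinitely small Newton steps:

$$\nabla\tilde J(x(\tau),z(\tau))=\tau\,\nabla\tilde J(x^0,z^0),\qquad \tau\text{ decreasing from }1\text{ to }0. \tag{1.3}$$

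For small $z^0$, this path performs a continuation through the potentials $\phi(\sqrt{t^2+\nu})$, although no parameter $\nu$ appears in the algorithm (Theorem 2.1). For (1.1) this gives a globally convergent step rule (Theorem 2.2).

For (1.1) we then consider the Newton method $N(\gamma,\sigma)$, $\gamma\ge-1$, for the equations $\nabla_x\tilde J=0$ and $z_i^{1-\gamma}\partial_{z_i}\tilde J=0$ in the unknowns $x$ and $z_i^\sigma$. The method of [3] is $N(1,1)$. We prove the following.

- If $\gamma\ne0$, following the path can require $2^{\Omega(r)}$ line segments, for data of magnitude $2^{\pm O(r)}$. For $\gamma=1$, the worst case on bounded pieces is $\sqrt r\,\alpha^{-1/4}$ up to a logarithmic factor, provided $2\log_2(1/\alpha)\le r\le\alpha^{-1/2}$ (Theorems 3.1 and 3.2).
- If $\sigma\ne-1$, there is a scalar problem on which every descent rule with step sizes at most $1$ needs $\Omega(\alpha^{-1/3})$ steps, or $\Omega(\alpha^{-1/4})$ if $\gamma=-1$ (Theorem 3.3).
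- From a small constant weight $z^0$, the method $N(0,-1)$ with a constant step attains $J-\min J\le re^{-L}/z^0$ in $O(r^2L^2)$ steps, for all $A$, $G$ and $\alpha$ (Theorem 4.1).

The ordinary Newton method for $\tilde J$ in the variable $z^\sigma$ is $N(\sigma,\sigma)$. Hence no power or logarithmic change of variable avoids both obstacles.

Joint optimization over the weights is known to work well for nonconvex robust costs [19]. Pritts and Köser [17] describe it informally as allowing an implicit passage from broad to narrow losses. Theorem 2.1 is an exact statement of this kind for convex potentials. Idier [11] showed that a change of the auxiliary variable can make $\tilde J$ jointly convex; for (1.1) the variable $1/z$ does so.

Explicit continuation in $\alpha$ is an established technique [2, 5]. The iteration bounds in [9] for Newton-type methods with the potential (1.1) depend on the conditioning of the data term. We know of no earlier sharp bound for this continuation. Exponentially long paths are known for the Lasso [13], which is essentially our case $\gamma=-1$. They are also known for central paths, but there the examples use exponentially many constraints [8] or doubly exponential coefficients [1]. Our examples need neither. They combine the folding idea of [4] with a separation of scales that is possible precisely when $\gamma\ne0$.

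Theorem 4.1 does not improve the $O(\sqrt r\,L)$ bound of interior point methods [15]. Its role is to show that both obstacles disappear for $N(0,-1)$, with no centering step or barrier parameter.

Section 2 describes the Newton paths, Section 3 treats the two obstacles, and Section 4 analyzes $N(0,-1)$. Section 5 contains concluding remarks.

## 2. The Newton path

Throughout, we write

$$w_i=1/z_i,\qquad p_i=z_it_i,\qquad F=\nabla_x\tilde J=\nabla q(x)+G^Tp .$$

The first theorem covers the three potentials $\phi_1,\phi_2,\phi_3$ of [3]. It allows any $x^0$, including the observed image.

**Theorem 2.1.** *Let $\phi$ be even and $C^2$ with $\phi''>0$. Assume that $\zeta(t)=\phi'(t)/t$ has negative derivative on $(0,\infty)$ and tends to $0$ at infinity. For $0<z_i<\phi''(0)$ put $\rho_i=\zeta^{-1}(z_i)$ and $\nu_i=\rho_i^2-t_i^2$. Let $z^0$ be so small that all $\nu_i^0>0$.*

*Then, for each $\tau\in(0,1]$, equation (1.3) has exactly one solution with weights in this range, and $H$ is positive definite there. The point $x(\tau)$ minimizes*

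$$q(x)+\sum_{i=1}^r\phi\Big(\sqrt{t_i^2+\tau\nu_i^0}\Big)-\tau (F^0)^Tx , \tag{2.1}$$

*and $x(\tau)\to\hat x$ as $\tau\to0$.*

*Proof.* The supremum in $\psi(z_i)=\sup_s\{\phi(s)-z_is^2/2\}$ is attained at $\rho_i$. Hence

$$\psi'(z_i)=-\rho_i^2/2,\qquad \psi''(z_i)=\frac{\rho_i^2}{z_i-\phi''(\rho_i)}>0,\qquad \partial_{z_i}\tilde J=-\nu_i/2 .$$

The second block of (1.3) thus says that $z_i=\zeta\big((t_i^2+\tau\nu_i^0)^{1/2}\big)$. With this value, $p_i$ is the derivative with respect to $t_i$ of the $i$th summand in (2.1). So the first block says that $x$ is a critical point of (2.1).

The second derivative of that summand is

$$d_i=z_i-t_i^2/\psi''(z_i)\ge\phi''(\rho_i)>0 .$$

Therefore (2.1) is strictly convex. Its Hessian $Q+G^T\operatorname{diag}(d_i)G$ is the Schur complement of the $(2,2)$ block of $H$, so $H$ is positive definite.

Finally, $F^0=\nabla q(x^0)+G^Tp^0$, where $\nabla q(x^0)$ lies in the range of $A^T$ and $|p_i^0|<\phi'(\rho_i^0)$. Thus (2.1) is bounded below by $c\|Ax\|_2^2+c\|Gx\|_1-C$, with $c>0$ and $C$ independent of $\tau\in[0,1]$. Its minimizers therefore exist and remain bounded. Every limit point as $\tau\to0$ minimizes $J$ and so equals $\hat x$. □

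From now on the potential is (1.1). Then $\nu_i=z_i^{-2}-t_i^2-\alpha$, and (2.1) replaces $\alpha$ by $\alpha+\tau\nu_i^0$. Keeping this effective smoothing parameter away from zero is enough for global convergence.

**Theorem 2.2.** *Let all $\nu_i^0\ge0$. In the Newton method for $\tilde J$, take the largest step size in $\{1,\frac12,\frac14,\dots\}$ that keeps $z>0$, keeps all $\nu_i\ge-\alpha/2$, and satisfies the Armijo condition with constant $1/4$. Then the iterates converge to the minimizer of $\tilde J$, ultimately with unit steps and quadratically.*

*Proof.* The set defined by $\tilde J\le\tilde J(x^0,z^0)$ and $\nu_i\ge-\alpha/2$ is compact. On it, $z_i-t_i^2/\psi''(z_i)=z_i^3(\nu_i+\alpha)>0$, so $H$ is uniformly positive definite. Uniformly on this set, a small step $\mu$ gives

$$\nu_i^+=(1-\mu)\nu_i+O(\mu^2)\ge-\alpha/2+\mu\alpha/2-O(\mu^2).$$

The accepted step sizes are therefore bounded below, and the Armijo condition forces $\nabla\tilde J\to0$. The only critical point is the minimizer, where $\nu=0$. Near it the unit step meets all three requirements. □

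We now define the family $N(\gamma,\sigma)$. For $\gamma\ge-1$ put

$$\xi_i=1-z_i^2(t_i^2+\alpha),\qquad \nu_i=z_i^{-1-\gamma}\xi_i=-2z_i^{1-\gamma}\partial_{z_i}\tilde J .$$

For $\gamma=1$ this agrees with the previous $\nu_i$. An equivalent form is

$$1-p_i^2=\alpha w_i^{-2}+\nu_iw_i^{-1-\gamma}. \tag{2.2}$$

Linearizing $F=0$, $\nu=0$ and scaling the rows gives

$$\begin{bmatrix}Q+G^T\operatorname{diag}(z)G&G^T\operatorname{diag}(t)\\ \operatorname{diag}(t)G&\operatorname{diag}(\vartheta_iz_i^{-3})\end{bmatrix}\begin{bmatrix}\delta x\\ \delta z\end{bmatrix}=-\nabla\tilde J,\qquad \vartheta_i=1-\frac{1-\gamma}2\,\xi_i . \tag{2.3}$$

A step of size $\mu$ is

$$x^+=x+\mu\,\delta x,\qquad S(z_i^+)=S(z_i)+\mu S'(z_i)\,\delta z_i ,$$

where $S(z)=z^\sigma/\sigma$, or $S(z)=\log z$ if $\sigma=0$. The matrix in (2.3) differs from (1.2) only in its diagonal $(2,2)$ block. It is positive definite when all $\xi_i\ge0$, because

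$$\vartheta_i-p_i^2=\tfrac12(1+\gamma)\xi_i+\alpha z_i^2 . \tag{2.4}$$

We call $(x^0,z^0)$ a *balanced start* if $z^0$ is constant, $F^0=0$, and $0<\max_i\xi_i^0\le2\min_i\xi_i^0$. We also write $z^0$ for the common value of the weights. The condition $F^0=0$ means that $x^0$ comes from one ordinary half-quadratic step.

Every sufficiently small $z^0$ gives a balanced start. Indeed, let $\bar x$ minimize $q$. Comparing $\tilde J(x^0,z^0)$ with $\tilde J(\bar x,z^0)$ shows that $\|Gx^0\|_2\le\|G\bar x\|_2$. Hence all $\xi_i^0$ lie in $[\frac12,1)$ as soon as

$$(z^0)^{-2}\ge2\big(\|G\bar x\|_2^2+\alpha\big). \tag{2.5}$$

From a balanced start, the Newton path of $N(\gamma,\sigma)$ is given by $F=0$ and $\nu=\tau\nu^0$. It does not depend on $\sigma$.

**Lemma 2.1.** *These equations have a unique solution for each $\tau\in[0,1]$, and it depends continuously on $\tau$.*

*Proof.* Given $t_i$ and $\nu_i$, the equation $(t_i^2+\alpha)w_i^{-2}+\nu_iw_i^{-1-\gamma}=1$ has one positive root $w_i$. Here we use that $\nu_i<1$ when $\gamma=-1$. Then $p_i=t_i/w_i$ is an odd function of $t_i$, with derivative $z_i(1-p_i^2/\vartheta_i)>0$ by (2.4). So $F=0$ is the optimality condition of a strictly convex coercive function. Continuity follows from the implicit function theorem. □

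We remark that three familiar homotopies arise in this way. The case $\gamma=1$ is continuation in $\alpha$. For $\gamma=-1$ we have $p_i=\sqrt{1-\nu_i}\,\phi'(t_i)$, which is continuation in the regularization weight. For $\gamma=0$ the path consists of the minimizers of

$$q(x)+\sum_iw_i-\tfrac12\sum_i\nu_i\log(w_i^2-t_i^2-\alpha),$$

so it is a weighted central path.

## 3. Two obstacles

### 3.1. Long paths

We say that a polygonal line *follows* a piece of the path $x(\tau)$ if the two can be traversed together, continuously and monotonically, with their images under $G$ within $1/4$ of each other in the maximum norm.

Our examples have $G=I$. They transfer to first differences of a one-dimensional signal: take the differences and the mean as unknowns, and add the squared mean to $q$.

**Theorem 3.1.**

*(a) Let $\gamma\ge-1$ and $\gamma\neq0$. There is $C=C(\gamma)$ such that, for every $n\ge2$, some problem with $r=2n+1$, $\beta=1$ and nonsingular $A$ has the following properties. The number $\alpha$ and the nonzero entries of $A$ and $b$ have moduli in $[2^{-Cn},2^{Cn}]$. Every $z^0\le2^{-Cn}$ gives a balanced start, and every polygonal line following its Newton path has at least $2^{n-2}$ segments.*

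*(b) Let $\gamma=1$, let $\alpha$ be sufficiently small, and let $2\log_2(1/\alpha)\le r\le\alpha^{-1/2}$. There is a problem with $r$ differences whose Newton path, from every balanced start with sufficiently small $z^0$, contains a piece on which all $w_i\le2$ and which cannot be followed with fewer than*

$$c\,\sqrt r\,\alpha^{-1/4}\big/\log^{3/2}(1/\alpha)$$

*segments. Here $c>0$ is an absolute constant.*

*Proof.* The unknowns are $y_1,\dots,y_m$ and $u_k,v_k$ for $1\le k\le n$. The continuation will move the $y_j$ across an interval, and each pair $(u_k,v_k)$ will fold this motion once.

*Parameters.* Given positive numbers $T,\kappa,\eta$, put

$$\omega_k=\frac{2^{k-n}}{32n},\qquad \eta_k=4^{n-k}\eta,\qquad B_k=3(n-k+1)\eta_k,\qquad \nu_*=3\kappa(2T)^{1+\gamma}.$$

Thus $B_{n+1}=0$ and $B_k=4B_{k+1}+3\eta_k$. We require

$$\kappa\le\tfrac18,\qquad 8B_1\le m\kappa T\le4,\qquad \alpha\le\kappa T^2/32, \tag{3.1}$$

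$$\alpha\omega_k^{-2}+2\nu_*\omega_k^{-1-\gamma}\le\eta_k\qquad(1\le k\le n). \tag{3.2}$$

In particular $B_1\le1/2$.

For (a), take $m=1$ and define $T$ by

$$T^{-\gamma}=54\cdot2^{1+\gamma}\,n\,4^n\,\omega_1^{-3-\gamma}.$$

This is the only place where $\gamma\ne0$ is needed. Then set

$$\kappa=\min\{1/8,\,1/T\},\qquad \alpha=\min\{\kappa T^2/32,\ \nu_*\},\qquad \eta=3\nu_*\omega_1^{-3-\gamma}.$$

We obtain $8B_1=\kappa T$, and (3.1) and (3.2) hold.

For (b), take $\kappa=1/8$, $T=16\sqrt\alpha$ and $\eta=10^6n^2\alpha$, where $n$ is the largest integer with $6\cdot10^6n^34^n\le r/\sqrt\alpha$. Then $2n\le\log_2(1/\alpha)$, so $m=r-2n\ge r/2$. Since $\nu_*=384\alpha$, condition (3.2) reduces to $769\cdot1024\le10^6$. Also $8B_1\le r\sqrt\alpha\le2m\sqrt\alpha=m\kappa T\le2$, which gives (3.1). By maximality, $2^{n-2}$ is at least the bound claimed in (b).

*The problem.* Put

$$s_0=\frac1{mT}\sum_jy_j,\qquad s_k=u_k+v_k,\qquad \ell_k=u_k-v_k-2s_{k-1}+1,$$

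and define

$$q=\sum_{k=1}^n\Big(\frac\Lambda2\ell_k^2+\frac\varepsilon2s_k^2-(1-f_k)s_k\Big)+\sum_{j=1}^m\Big(\frac{\kappa}{2T}y_j^2-y_j\Big),$$

where

$$\Lambda=2^{n+3},\qquad f_k=2B_{k+1}+2\eta_k,\qquad \varepsilon=\frac{\eta^2}{4n+n\Lambda+mT/\kappa}.$$

Completing squares writes $q$ as $\|Ax-b\|_2^2$ plus a constant, with $A$ square and nonsingular.

Choose $z^0\le1/(2T)$ satisfying (2.5). In case (a), all the parameters are of size $2^{\pm O(n)}$ and $\|\bar x\|_2\le2^{O(n)}$, so $z^0\le2^{-Cn}$ suffices.

By symmetry and uniqueness, the $y_j$ have a common value $y$ and a common residual $\nu_y$ along the path. Initially $\nu_y\ge\frac12(2T)^{1+\gamma}\ge\nu_*$. We consider only the final part of the path, where $\nu_y\le\nu_*$ and hence all $\nu_i\le2\nu_*$. There (2.2) and (3.2) give

$$w_i\ge\omega_k\quad\Longrightarrow\quad1-p_i^2\le\eta_k . \tag{3.3}$$

*A preliminary bound.* Let $x_i$ be $u_k$ or $v_k$. We claim that

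$$x_i(p_i-1+f_k)\ge\eta|x_i|-2 .$$

For $x_i\le0$ this follows from $f_k\le B_k\le1/2$. For $0<x_i<1$ the left side is at least $-1$. For $x_i\ge1$ it follows from (3.3) and $f_k\ge2\eta_k$.

The remaining terms in $x^TF=0$ are

$$\Lambda\ell_k(\ell_k-1)\ge-\frac\Lambda4,\qquad \varepsilon s_k^2\ge0,\qquad y\,p(y)+\frac\kappa Ty^2-y\ge-\frac T{4\kappa},$$

where $p(y)$ denotes the entry of $p$ belonging to $y$. Summing all terms gives $\eta\sum_k(|u_k|+|v_k|)\le\eta^2/\varepsilon$. Hence $|\varepsilon s_k|\le\eta$.

*Folding.* Put $\lambda_k=\Lambda\ell_k$ and $\lambda_{n+1}=0$. The equations $F=0$ for $u_k$ and $v_k$ are

$$1-p(u_k)=\pi_k+\lambda_k,\qquad1-p(v_k)=\pi_k-\lambda_k,\qquad \pi_k=f_k+\varepsilon s_k-2\lambda_{k+1}.$$

Both left sides are positive, so $|\lambda_k|<\pi_k$. Downward induction on $k$ now gives $\eta_k\le\pi_k\le B_k$.

Both values of $1-p$ are then below $2B_1\le1$, so $u_k,v_k>0$. One of the two values is at least $\eta_k$, and for that coordinate $1-p^2>\eta_k$. By (3.3) its $w$ is less than $\omega_k$. Since $|t_i|\le w_i$, we conclude that

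$$0<\min\{u_k,v_k\}<\omega_k,\qquad|\ell_k|\le2^{-n-4}.$$

Let $V(s)=|2s-1|$, and let $V^k$ be its $k$th iterate. From $s_k=|u_k-v_k|+2\min\{u_k,v_k\}$ we get

$$|s_k-V(s_{k-1})|\le2^{-n-4}+2\omega_k .$$

The map $V$ has Lipschitz constant $2$, and $\sum_k2^{n-k}(2^{-n-4}+2\omega_k)\le1/8$. Using also $u_n=(u_n-v_n)_++\min\{u_n,v_n\}$, we obtain

$$|s_k-V^k(s_0)|\le\tfrac18,\qquad\big|u_n-(2V^{n-1}(s_0)-1)_+\big|\le\tfrac18 . \tag{3.4}$$

*The motion of $s_0$.* The equation for $y$ is $1-p(y)=\kappa s_0-2\lambda_1/(mT)$. By (3.1),

$$|1-p(y)-\kappa s_0|\le\kappa/4 .$$

Suppose that $s_0<1$ when $\nu_y=\nu_*$. Then $1-p(y)<5\kappa/4$, so $w(y)=y/p(y)<2T$ and $1-p(y)^2<5\kappa/2$. But (2.2) gives $1-p(y)^2\ge3\kappa$, a contradiction.

Suppose next that $s_0\ge1/2$ at $\tau=0$. Then $w(y)\ge T/2$, and

$$\kappa/4\le1-p(y)^2\le4\alpha/T^2\le\kappa/8,$$

again a contradiction.

The path therefore contains a piece on which $s_0$ goes from $1$ to $1/2$ while staying in $[1/2,1]$. In case (b), all $w_i\le2$ on this piece, by (3.4) and $w_i^2\le t_i^2+769\alpha$.

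At consecutive multiples of $2^{1-n}$ in $[0,1]$, the function $V^{n-1}$ alternates between $0$ and $1$. By (3.4), $u_n$ passes at least $2^{n-2}$ times between values at most $1/8$ and values at least $7/8$. On a polygonal line that follows the piece, this coordinate crosses $1/2$ at least $2^{n-2}$ times. Each segment accounts for at most one crossing. □

The next theorem shows that part (b) is sharp up to the logarithm.

**Theorem 3.2.** *Let $\gamma=1$ and let the start be balanced. Every piece of the Newton path on which all $w_i\le2$ is followed by a polygonal line with at most $C\sqrt r\,\alpha^{-1/4}$ segments, where $C$ is an absolute constant. Given the first point of the piece, each further vertex is computed by solving one linear system.*

*Proof.* Here $C$ denotes absolute constants. Put $a_i=\alpha+\tau\nu_i^0$ and $a=\min_ia_i$, so that $a_i\le2a$ and $a\le4$. The point $x(\tau)$ minimizes $J_\tau=q+\sum_i(t_i^2+a_i)^{1/2}$.

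For an arbitrary $x$, put $w_i=(t_i^2+a_i)^{1/2}$ and $d_i=a_i/w_i^3$. Call $x$ *$\epsilon$-close* if $\nabla J_\tau(x)=G^Te$ for some $e$ with

$$\sum_ie_i^2/d_i\le\epsilon^2a/\max_iw_i .$$

The Newton step for $J_\tau$ solves $(Q+G^T\operatorname{diag}(d_i)G)\delta x=-G^Te$. It satisfies $\sum d_i\delta t_i^2\le\sum e_i^2/d_i$, and so $|\delta t_i|\le\epsilon w_i$.

Let $\epsilon\le1/2$. Along the step, each $w_i$ changes by a factor in $[1/2,3/2]$. The third derivative of $(t^2+a_i)^{1/2}$ has modulus at most $3a_i/(t^2+a_i)^2$. Hence the new gradient is $G^Te^+$ with $|e_i^+|\le C\epsilon\,d_i|\delta t_i|$, and the new point is $C\epsilon^2$-close.

For small $\epsilon$, repeated Newton steps therefore converge to $x(\tau)$ and move each $t_i$ by at most $4\epsilon w_i$ in total. It follows that an $\epsilon$-close point has $w_i\le4$ and $\|G(x-x(\tau))\|_\infty\le16\epsilon$.

Fix a small absolute constant $c_0$, and let $x$ be $c_0$-close. Decrease $\tau$ so that $a$ falls by a fraction at most

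$$\theta=c_0\,a^{1/4}/\sqrt r .$$

Each $a_i$ falls by at most $2\theta a$. Thus $p_i=t_i/w_i$ changes by $|\Delta p_i|\le C\theta a_i/w_i^2$, and

$$\sum_i(\Delta p_i)^2/d_i\le C\theta^2\sum_ia_i/w_i\le C\theta^2r\sqrt a=Cc_0^2a .$$

So $x$ remains $Cc_0$-close throughout the decrease. If $c_0$ is small enough, one Newton step restores $c_0$-closeness, and the resulting polygonal line follows the piece.

Each decrease by the full fraction $\theta$ raises $a^{-1/4}$ by at least $c_0/(4\sqrt r)$. Since $a\ge\alpha$, the bound on the number of steps follows. □

### 3.2. Curved valleys

The second obstacle comes from the update rather than the direction. For small $\alpha$, the optimal weight is approximately $z=1/|t|$. Among our variables, this curve is straight only in $w=1/z$. Curved valleys are a familiar cause of slow descent; see, e.g., [12]. The following bound does not assume that the iterates follow the path.

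**Theorem 3.3.** *Let $\gamma\ge-1$ and $\sigma\ne-1$. Consider the scalar problem with $G=1$, $q(t)=\alpha t^2/4-t$, $t^0=2$ and $z^0=(1-\alpha)/2$. Its minimizer tends to $1$ as $\alpha\to0$, and the start is balanced for small $\alpha$.*

*There is $c=c(\gamma,\sigma)>0$ with the following property for all sufficiently small $\alpha$. Every run of $N(\gamma,\sigma)$ with step sizes in $(0,1]$, along which $\tilde J$ does not increase, needs at least $c\,\alpha^{-1/3}$ steps to reach $t\le3/2$ if $\gamma>-1$, and at least $c\,\alpha^{-1/4}$ steps if $\gamma=-1$.*

*Proof.* Constants may depend on $\gamma$ and $\sigma$. We have

$$J(t)=\alpha\Big(\frac{t^2}4+\frac1{t+\phi(t)}\Big),\qquad \tilde J(t,z)=J(t)+\frac{(1-z\phi(t))^2}{2z}.$$

For $t>0$, $J/\alpha$ tends to $t^2/4+1/(2t)$, whose minimizer is $1$. Also $F^0=0$, $\xi^0=\frac74\alpha+O(\alpha^2)$ and $\tilde J(t^0,z^0)\le2\alpha$.

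On the set $\tilde J\le2\alpha$ we have $t\in[1/5,3]$, the weight $z$ is bounded above and away from zero, and

$$\xi=O(\sqrt\alpha),\qquad \tilde J-J\asymp\xi^2,\qquad J'(t)=O(\alpha). \tag{3.5}$$

Consider one step, and put $\Delta=t^+-t$. The second row of (2.3) is $\vartheta\,\delta z/z+pz\,\delta t=\xi/2$. Since $\mu\le1$ and $|\Delta|\le3$, it gives

$$\mu\,\delta z/z=-t\Delta/\phi(t)^2+O(|\xi|).$$

Let $g(t)=S(1/\phi(t))$. The update rule and the definition of $\xi^+$ yield, respectively,

$$S(z^+)=g(t)+g'(t)\Delta+O(|\xi|),\qquad S(z^+)=g(t+\Delta)+O(|\xi^+|).$$

As $\alpha\to0$, $g''(t)$ tends to $(1+\sigma)t^{-\sigma-2}$ uniformly on $[1/5,3]$. Since $\sigma\ne-1$,

$$\Delta^2\le C(|\xi|+|\xi^+|). \tag{3.6}$$

With (3.5), this gives $|\Delta|\le C\alpha^{1/4}$, which settles the case $\gamma=-1$.

Now let $\gamma>-1$. Descent and (3.5) imply $(\xi^+)^2\le C(\xi^2+\alpha|\Delta|)$. If $|\xi|\le\alpha^{2/3}$, then (3.6) gives $\Delta^4\le C(\alpha^{4/3}+\alpha|\Delta|)$, and so $|\Delta|\le C\alpha^{1/3}$.

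If $|\xi|>\alpha^{2/3}$, eliminate $\delta z$ from (2.3):

$$\Big(\frac\alpha2+\frac{z(\vartheta-p^2)}\vartheta\Big)\delta t=-q'(t)-p\Big(1+\frac\xi{2\vartheta}\Big).$$

Since $p=\phi'(t)\sqrt{1-\xi}$, the right side is $-J'(t)+O(\xi^2)=O(\alpha)$. By (2.4), the coefficient on the left has modulus at least $|\xi|/C$. Hence $|\Delta|\le|\delta t|\le C\alpha^{1/3}$ in this case too.

The iterates must travel a distance $1/2$, and the theorem follows. □

## 4. A specific choice

Only $N(0,-1)$ escapes both Theorem 3.1 and Theorem 3.3. It is obtained from the Newton method for $\tilde J$ by two changes:

(a) multiply the $i$th entry of the $(2,2)$ block of $H$ by $\frac12\big(1+z_i^2(t_i^2+\alpha)\big)$;

(b) update the weights by $z_i^+=z_i^2/(z_i-\mu\,\delta z_i)$.

The constraint preconditioners of [3] can be formed for this system in the same way. In the variables $(x,w)$, the direction is an affine-scaling Newton direction of the type used by Coleman and Li [6]. Our proof adapts the small-step argument of Monteiro, Adler and Resende [14] and the near-monotonicity argument of Vavasis and Ye [18]. The latter is needed because the equation $F=0$ is nonlinear and is not preserved by the steps.

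**Theorem 4.1.** *Let the start be balanced, let $L\ge1$, and put $\mu=10^{-4}r^{-2}L^{-1}$ and $K=\lceil L/\mu\rceil$. The first $K$ steps of $N(0,-1)$ with step size $\mu$ are well defined, have positive definite matrices (2.3), and do not increase $\tilde J$. Moreover,*

$$J(x^K)-J(\hat x)\le r\,e^{-L}/z^0 .$$

*Proof.* We work in the variables $(x,w)$, in which

$$\tilde J=q(x)+\sum_i\Big(\frac{t_i^2+\alpha}{2w_i}+\frac{w_i}2\Big)$$

is convex and $\partial_{w_i}\tilde J=\nu_i/(2w_i)$. We omit the index $i$ where possible.

*Identities.* Put

$$h=\delta w/w,\qquad\delta p=\delta t/w-hp,\qquad E=w\,\delta p^2+\alpha h^2/w .$$

Since $\nu=w(1-p^2)-\alpha/w$, the Newton equations are

$$Q\,\delta x+G^T\delta p=-F,\qquad 2wp\,\delta p=\nu(1+h)+2\alpha h/w . \tag{4.1}$$

The second one gives

$$\delta t\,\delta p=E+\tfrac12\nu h(1+h). \tag{4.2}$$

Direct substitution shows that

$$p^+=p+\frac{\mu\,\delta p}{1+\mu h},\qquad \nu^+=(1-\mu)\nu-\frac{\mu^2E}{1+\mu h}. \tag{4.3}$$

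Consequently $F^k=G^Te^k$, where

$$e^0=0,\qquad e^+=(1-\mu)e-\frac{\mu^2h\,\delta p}{1+\mu h}. \tag{4.4}$$

Let $\bar\nu_k=(1-\mu)^k\max_i\nu_i^0$. We prove by induction that, for $k\le K$ and all $i$,

$$w_i^k>0,\qquad \bar\nu_k/4\le\nu_i^k\le\bar\nu_k,\qquad w_i^k|e_i^k|\le\nu_i^k/8 . \tag{4.5}$$

This holds for $k=0$. Wherever it holds, the matrix (2.3) is positive definite, $|t|\le w$, and $\nu\le w$.

*The size of a step.* At an iterate satisfying (4.5), multiply the first equation of (4.1) by $\delta x^T$. Using (4.2) and $|\delta t|\le w(|\delta p|+|h|)$, we obtain

$$\sum\big(E+\tfrac12\nu h^2\big)\le\sum\nu\big(\tfrac58|h|+\tfrac18|\delta p|\big).$$

Now $\frac58|h|\le\frac14h^2+\frac{25}{64}$ and $\frac18\nu|\delta p|\le\frac12E+\frac1{128}\nu$. Hence

$$\sum(2E+\nu h^2)\le2r\bar\nu . \tag{4.6}$$

In particular $E\le r\bar\nu$ and $h^2\le8r$. Thus $|\mu h|\le1/2$ and $w^+>0$.

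We also need a bound for $w|h\,\delta p|$. If $|p|\ge1/2$, the second equation of (4.1) gives

$$w|h\,\delta p|\le2E+\nu(|h|+h^2).$$

If $|p|<1/2$, then $w\le\frac43(\nu+\alpha/w)$, and the same inequality follows from $2|h\,\delta p|\le h^2+\delta p^2$. By (4.6), in both cases

$$w|h\,\delta p|\le4r\bar\nu . \tag{4.7}$$

*Comparison of two iterates.* Let $j\le k$ both satisfy (4.5). Monotonicity of the gradient of the convex function $\tilde J$ gives

$$(e^j-e^k)^T(t^j-t^k)+\frac12\sum\Big(\frac{\nu^j}{w^j}-\frac{\nu^k}{w^k}\Big)(w^j-w^k)\ge0 .$$

Put

$$X=\sum\Big(\nu^j\frac{w^k}{w^j}+\nu^k\frac{w^j}{w^k}\Big),\qquad Y=\sum(\nu^j+\nu^k).$$

The first term above is at most $(X+Y)/8$ by (4.5), and the second equals $(Y-X)/2$. So $X\le\frac53Y\le\frac{10}3r\bar\nu_j$. It follows that

$$w_i^{k+1}\le\tfrac32w_i^k\le20\,r\,w_i^j . \tag{4.8}$$

*The induction step.* Assume (4.5) up to an index $k<K$. Summing (4.3) and (4.4), and using (4.6)–(4.8), we find

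$$\tfrac12\bar\nu_{k+1}-2K\mu^2r\,\bar\nu_k\le\nu_i^{k+1}\le\bar\nu_{k+1},\qquad w_i^{k+1}|e_i^{k+1}|\le160K\mu^2r^2\,\bar\nu_k .$$

We have $K\mu^2r^2\le1.01\cdot10^{-4}$ and $\bar\nu_k\le1.01\,\bar\nu_{k+1}$. Therefore $\nu_i^{k+1}\ge\bar\nu_{k+1}/4$ and $w_i^{k+1}|e_i^{k+1}|\le\bar\nu_{k+1}/32$. This proves (4.5) for $k+1$.

*Descent and accuracy.* By (4.1) and (4.2), the change of $\tilde J$ in one step is exactly

$$-\mu\Big(\delta x^TQ\,\delta x+\sum\big(E+\tfrac12\nu h^2\big)\Big)+\frac{\mu^2}2\Big(\delta x^TQ\,\delta x+\sum\frac E{1+\mu h}\Big),$$

which is nonpositive. Finally, let $(\hat x,\hat w)$ minimize $\tilde J$, so that $|\hat t_i|\le\hat w_i$. At the $K$th iterate, convexity and (4.5) give

$$J(x^K)-J(\hat x)\le e^T(t-\hat t)+\sum\frac\nu2\Big(1-\frac{\hat w}w\Big)\le\sum\nu\Big(\frac58-\frac38\,\frac{\hat w}w\Big)\le r\bar\nu_K .$$

Since $\bar\nu_K\le e^{-L}\bar\nu_0\le e^{-L}/z^0$, the proof is complete. □

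We remark that $N(0,-1)$ passes $t=3/2$ in the example of Theorem 3.3 after $O(\log^2(1/\alpha))$ descent steps. From the same start, $N(1,1)$ needs $\Omega(\alpha^{-1/3})$ descent steps.

## 5. Concluding remarks

In the joint Newton method, the residuals of the weight equations act as continuation parameters. The scaling of these equations selects the homotopy, and the choice of weight variable decides whether straight steps can stay near it. For smoothed total variation, the first requirement points to $\log z$ and the second to $1/z$. Combining the two gives a polynomial method with the block structure used in [3].

Several questions remain open. For $\sigma=-1$ and $\gamma\ne0$, our lower bound applies only to methods that follow the path. For $N(1,1)$ with a line search, we have proved convergence and a lower bound, but no matching upper bound. The matrices in Theorem 3.1 are not convolutions, so particular blurs may behave better. Finally, the analysis assumes exact linear solves, the step size in Theorem 4.1 is chosen for the proof, and we report no numerical experiments.
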